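# Exact minimax robust estimation of the tail index of Weibull-type distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which the Weibull tail coefficient can be estimated when the scale is unknown, the slowly varying part is controlled only by a convex envelope, and a vanishing fraction of the sample is arbitrary. The answer is asymptotically exact for every envelope and every such fraction. It is attained by asymptotically normal sums of log-spacings built from doubly huberized scores. The rate $\sqrt n$ is possible if and only if the envelope vanishes eventually and the contamination level is $O(n^{-1/2})$. For regularly varying envelopes we compute the efficiency lost to outliers, and show that not knowing the contamination level costs exactly a factor two.

**Keywords:** Weibull tail coefficient; contamination; minimax risk; influence function; asymptotic relative efficiency

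**Mathematics Subject Classification:** 62G32, 62G35, 62C20

## 1 Introduction

A tail index is learned from the largest observations, which is where gross errors do most harm. Less extreme observations are safer and more numerous, but they bring bias. This paper finds the best balance for an i.i.d. sample $X_1,\dots,X_n$ from a Weibull-type distribution,
$$1-F(x)=\exp\{-x^\alpha\ell(x)\},\tag{1.1}$$
where $\ell$ is slowly varying and $\alpha>0$ is the Weibull tail coefficient (WTC).

Gong and Ling (2018) clip a truncated or censored Weibull score from both sides. Their Theorems 2.1 and 2.2 show that the resulting $M$-estimators are $\sqrt n$-asymptotically normal when $\ell$ is a *known constant* $c_0$ and there are no outliers. For other $\ell$, their Theorems 2.3 and 2.4 give convergence to a value that may differ from $\alpha$. The clipping levels are left to the user.

Estimators that are consistent for non-constant $\ell$ are studied by Girard (2004), Gardes and Girard (2008) and Henriques-Rodrigues et al. (2023). Beirlant et al. (2006) give local lower bounds for clean samples. Robust procedures are due to Boudt et al. (2011) for Weibull laws and to Goegebeur et al. (2015) for Weibull-type laws. For Pareto-type tails, Drees (2001) bounds the minimax risk for clean samples, and Bhattacharya et al. (2019) show that light trimming preserves the optimal rate. We know of no earlier minimax result for model (1.1) under contamination.

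**The model.** Put $\theta=1/\alpha$ and $q(t)=\log F^{\leftarrow}(1-e^{-t})$. An *envelope* is a convex non-increasing function $B:(0,\infty)\to[0,\infty]$ tending to zero at infinity. The class $\mathcal F_B$ consists of the laws on $(0,\infty)$ for which, on the interior of $\{B<\infty\}$, $q$ is locally absolutely continuous and
$$tq'(t)=\theta\{1+b(t)\},\qquad |b(t)|\le B(t)\quad\text{a.e.},\tag{1.2}$$
for some $\theta>0$. Nothing is assumed where $B=\infty$. Every law whose function $b$ tends to zero lies in some $\mathcal F_B$. Set
$$\tau=\inf\{t:B(t)=0\}\in[0,\infty].$$
The case $\tau=0$ is the Weibull family with unknown scale. If $0<\tau<\infty$, the law is Weibull above its $(1-e^{-\tau})$-quantile.

We observe positive numbers $Z_1,\dots,Z_n$. They equal $X_i$ outside a set $\mathcal J$ of indices and are arbitrary on $\mathcal J$. We treat two mechanisms.

- **(H)** Each index falls in $\mathcal J$ with probability $\epsilon$, independently of the other indices and of the sample. This includes sampling from $(1-\epsilon)F+\epsilon G$, as in Huber (1964). Put $\kappa=\epsilon/2$.
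- **(R)** An adversary inspects the sample and chooses $\mathcal J$ with $|\mathcal J|\le\epsilon n$. Put $\kappa=\epsilon$.

We use the criterion of Huber (1968). Fix $\gamma\in(0,1/2)$. The risk $R_n(\hat\theta)$ is the infimum of the $r>0$ such that
$$\mathbb P(\hat\theta/\theta-1>r)\le\gamma\quad\text{and}\quad\mathbb P(\hat\theta/\theta-1<-r)\le\gamma$$
for all $F\in\mathcal F_B$ and all contaminations. Note that $\hat\theta/\theta=\alpha/\hat\alpha$ for $\hat\alpha=1/\hat\theta$. The minimax risk is $R_n=\inf_{\hat\theta}R_n(\hat\theta)$, the infimum being over all estimators.

**Huberization.** Let $P$ be the standard exponential law. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(P)$, and $\|\cdot\|_1$ for the norm of $L^1(P)$. With $z=\Phi^{-1}(1-\gamma)$ and $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$, put
$$\sigma=z/\sqrt n,\qquad N(\phi)=\sigma\|\phi\|+\kappa\operatorname{osc}\phi,\qquad \delta(t)=\sigma e^{t/2}+\kappa e^t,$$
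where $0\cdot\infty=0$. For $S\in L^2$ with $PS=0$ and $0<\kappa<PS_+$, define
$$\Pi_\kappa S=[S]_v^u=\min\{\max(S,v),u\},\qquad P(S-u)_+=P(v-S)_+=\kappa.\tag{1.3}$$
The last equations determine $v<0<u$. Put $\Pi_0S=S$, and $\Pi_\kappa S=0$ if $\kappa\ge PS_+$. The following view of clipping as a projection is classical; see Rieder (2000).

**Lemma 1.1.** *The function $S-\Pi_\kappa S$ is the point nearest to $S$ in*
$$\mathcal V_\kappa=\{V\in L^2:PV=0,\ \|V\|_1\le2\kappa\}.$$
*If $\|\Pi_\kappa S\|=\sigma$, then $\langle\phi,S\rangle\le N(\phi)$ for all $\phi\in L^2$, with equality for positive multiples of $\Pi_\kappa S$.*

Our estimators are weighted sums of log-spacings, a form used by Csörgő et al. (1985) and Gardes and Girard (2008). They are scale invariant.

**Definition 1.1.** A *weight* is a $C^2$ function $w$ with compact support in $(0,\infty)$ and $\int w=1$. With $W(t)=tw(t)$ and order statistics $Z_{1,n}\le\dots\le Z_{n,n}$, set
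$$\tilde\theta_w=\sum_{i=1}^{n-1}W\Big(\log\frac ni\Big)\log\frac{Z_{n-i+1,n}}{Z_{n-i,n}},\qquad \psi_w(x)=-\int\frac{W'(s)}s\big(e^s\mathbf 1\{x>s\}-1\big)\,ds.$$
The estimator is $\hat\theta_w=\tilde\theta_w/(1+\mu)$, where $\mu=\kappa(\sup\psi_w+\inf\psi_w)$ under (H) and $\mu=0$ under (R).

Section 2 establishes asymptotic normality for the true coefficient under contamination and evaluates $R_n$ for every envelope. Theorem 2.3 is the main result. Its proof combines the least favourable contaminations of Huber (1968) and Rieder (1980) with the hardest two-point method of Donoho and Liu (1991). Section 3 concerns relative efficiency and adaptation. Examples follow in Section 4, and Section 5 contains the proofs.

## 2 Asymptotic results

The envelope $B$ is fixed, and limits are taken as $n\to\infty$ with $\epsilon=\epsilon_n\to0$. We allow $\epsilon_n=0$. At a fixed positive level consistent estimation is impossible, since nearby Weibull laws can no longer be distinguished. All statements hold under both (H) and (R).

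**Theorem 2.1.** *Let the weights $w=w_n$ satisfy one of the following conditions.*

*(a) $w$ is fixed and supported in $(\tau,\infty)$.*

*(b) $w$ is supported in $[T,T+L]$, where $T=T_n\to\infty$ and $L=L_n\ge1$. Moreover, $\|w''\|_\infty=O(e^L)$ and $e^{4L}\{B(T)+\delta(T)\}\to0$.*

*Then, uniformly over $F\in\mathcal F_B$ and over contaminations,*
$$\frac{\hat\theta_w}\theta-1=\int wb+\frac{\|\psi_w\|}{\sqrt n}\zeta_n+\Gamma_n+o_{\mathbb P}\big(N(\psi_w)\big),\tag{2.1}$$
*where $\zeta_n\xrightarrow{d}\mathcal N(0,1)$ and $|\Gamma_n|\le\kappa\operatorname{osc}\psi_w$. Consequently,*
$$R_n(\hat\theta_w)\le\int|w|B+(1+o(1))N(\psi_w).\tag{2.2}$$

We first optimize for tails that are exactly Weibull. For $\tau<\infty$ and $c\in\mathbb R$, put
$$h_c(t)=(t-1)(\log t+c)-1,\qquad t>\tau.$$
If $\tau>0$, extend $h_c$ to $(0,\tau]$ by the constant $-m_c$, where $m_c=\tau(\log\tau+c)/(e^\tau-1)$. Then $Ph_c=0$.

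**Theorem 2.2.** *Let $\tau<\infty$. The equation*
$$\min_{c\in\mathbb R}\|\Pi_\kappa(rh_c)\|=\sigma\tag{2.3}$$
*has a unique positive root $\rho_n$, and $\rho_n\asymp n^{-1/2}+\epsilon$. There are weights $w_n$, supported in $(\tau,\infty)$, for which (2.1) holds and*
$$R_n\sim R_n(\hat\theta_{w_n})\sim\rho_n.$$
*If $\epsilon=o(n^{-1/2})$, then $\hat\alpha=1/\hat\theta_{w_n}$ satisfies*
$$\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,\alpha^2/I_\tau),\qquad I_\tau=\min_c\|h_c\|^2,\qquad I_0=\pi^2/6.$$

**Remark 2.1.** (i) For $c=-\log c_0$ and $t=c_0x^\alpha>\tau$, $h_c(t)$ is the function that Gong and Ling clip. Equation (2.3) replaces their known scale by a least favourable one and fixes both clipping levels. Theorem 2.2 is a version, with nuisance parameters, of the parametric theory of Rieder (1980).

(ii) By the information inequality, their truncated estimator has asymptotic variance at least
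$$\alpha^2\Big/\int_{c_0}^\infty\{1+\log(t/c_0)\}^2e^{-t}dt.$$
For $c_0\ge1$ the integral is at most $\int_1^\infty(2t-1)e^{-t}dt=3/e$. Our variance $6\alpha^2/\pi^2$ is then smaller, although we do not use $c_0$. No such comparison is claimed for small known $c_0$.

We turn to general Weibull-type tails. For $r>0$ put
$$a_r(t)=(r-B(t))_+,\qquad S_r(t)=\int_0^ta_r(s)\,ds-a_r(t).$$
Fix a smooth probability density $\varphi$ supported in $[0,1]$.

**Theorem 2.3.** *Let $\tau=\infty$. For large $n$, the equation*
$$\|\Pi_\kappa S_r\|=\sigma\tag{2.4}$$
*has a unique positive root $\rho_n$, and $\rho_n\to0$. Define $T_n$ by $B(T_n)=\rho_n$, and put $d_n=B(T_n)-B(T_n+1)$. Then $d_n\asymp\delta(T_n)$ and*
$$R_n=\rho_n+o(d_n).\tag{2.5}$$
*To attain this risk, put $L_n=\log\log\min(T_n,1/\rho_n)$ and*
$$w^*(t)=\int_t^\infty e^{-s}\,d(\Pi_\kappa S_{\rho_n})(s).$$
*Restrict $w^*$ to $[T_n,T_n+L_n-1]$, convolve it with $L_n\varphi(L_n\,\cdot)$, and normalize its integral to one. The resulting weights $w_n$ satisfy condition (b) of Theorem 2.1, and $R_n(\hat\theta_{w_n})=\rho_n+o(d_n)$.*

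**Remark 2.2.** (i) Since $d_n\le\rho_n$, we have $R_n\sim\rho_n$. By convexity, (2.5) gives the stronger statement $R_n=B(T_n+o(1))$. The remainder is negligible even against the combined effect of sampling and outliers, which can be far smaller than the model bias. This precision matters when the risk is logarithmic in $n$, because discarding half the data then has no first-order effect.

(ii) If $\tau=\infty$, then $\rho_n\gtrsim\sigma e^{T_n/2}$ with $T_n\to\infty$. Hence $R_n=O(n^{-1/2})$ if and only if $\tau<\infty$ and $\epsilon=O(n^{-1/2})$.

## 3 Robustness

In this section $B$ is regularly varying with index $-\beta<0$, as in the usual second-order conditions. Put
$$\Lambda=\log\frac1{\epsilon+1/n},\qquad s_n=\frac{\beta B(\Lambda)}\Lambda,\qquad\omega_n=\frac{n\kappa s_n}{z^2}.$$

Let $S^*(y)=y^2/2-y$ and $J(k)=\|\Pi_kS^*\|$. The function $J$ is continuous and non-increasing, with $J(0)=\sqrt2$. It vanishes exactly when $k\ge PS^*_+=2e^{-2}$. For $\omega\ge0$, define $\mathrm{AEFF}(\omega)$ as the unique $x\in(0,1]$ satisfying
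$$\sqrt{2x}=J(2x\omega).$$
Then $\mathrm{AEFF}(\omega)=1$ if and only if $\omega=0$. As $\omega\to\infty$, the inequality $x\omega<e^{-2}$ forces $J(2x\omega)\to0$, so $\mathrm{AEFF}(\omega)\sim e^{-2}/\omega$.

**Theorem 3.1.** *We have*
$$R_n=B\Big(\log\frac{2ns_n^2\,\mathrm{AEFF}(\omega_n)}{z^2}+o(1)\Big)\sim B(\Lambda).$$

If $\omega_n\to\omega<\infty$, then $\Lambda\sim\log n$. The contaminated sample is therefore worth asymptotically $n\,\mathrm{AEFF}(\omega)$ clean observations. Outliers cost no efficiency if $n\epsilon=o(\log n/B(\log n))$. They cost a positive share of the sample once $n\epsilon$ reaches this order.

The optimal weights depend on $B$ and $\epsilon$. The next theorem gives the first-order price of not knowing one of them.

**Theorem 3.2.** *(i) The weight $w(t)=\varphi(t-\Lambda+\sqrt\Lambda)$ does not depend on $B$, and $R_n(\hat\theta_w)\sim R_n$ for every envelope considered in this section.*

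*(ii) There is an estimator $\check\theta$, depending on $B$ but not on $\epsilon$, such that $R_n(\check\theta)\le(2+o(1))R_n$ for every sequence $\epsilon_n\to0$.*

*(iii) The factor $2$ is optimal. If an estimator $\hat\theta$ has risk $O(B(\log n))$ without contamination, then $R_n(\hat\theta)\ge(2-o(1))R_n$ whenever $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(\log n)$.*

## 4 Examples

*Weibull tails.* Let $\tau<\infty$. Equation (2.3) implies $2\kappa\le\rho_n\min_c\|h_c\|_1\le2\kappa+\sigma$. Thus $R_n\sim2\kappa/\min_c\|h_c\|_1$ when $\epsilon\sqrt n\to\infty$. When $\epsilon\sqrt n\to0$, we have $R_n\sim z/\sqrt{nI_\tau}$.

*Exponential envelopes.* If $B(t)=Ce^{-\beta t}$, then $d_n\asymp\rho_n$. Solving $d_n\asymp\delta(T_n)$ gives
$$R_n\asymp n^{-\beta/(2\beta+1)}+\epsilon^{\beta/(\beta+1)}.$$
Equation (2.4) supplies the exact constant.

*Gaussian, gamma and logistic tails.* These have $b(t)=O(t^{-1}\log t)$; see Gardes and Girard (2008, Table 1). After replacing $X$ by $\max(X,1)$, they belong to the class with $B(t)=Ct^{-1}\log t$ for large $t$ and $B=\infty$ otherwise, for suitable $C$. On this class $R_n\sim C\Lambda^{-1}\log\Lambda$, and $o((\log n)^2/\log\log n)$ outliers cost no efficiency.

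## 5 Proofs

The letter $C$ denotes constants independent of $n$, $F$ and the contamination.

**Proof of Lemma 1.1.** By construction, $V=S-\Pi_\kappa S$ belongs to $\mathcal V_\kappa$. Every $V'\in\mathcal V_\kappa$ satisfies $\langle\phi,V'\rangle\le\kappa\operatorname{osc}\phi$, and equality holds for $(\phi,V')=(\Pi_\kappa S,V)$. Hence $\langle S-V,V'-V\rangle\le0$, which characterizes the projection. The second assertion follows by writing $S=\Pi_\kappa S+V$ and applying the Cauchy–Schwarz inequality to the first term. $\square$

**Proof of Theorem 2.1.** In case (b), put $A=L^3e^L$, $\bar B=B(T)$ and $\eta=1$. In case (a), put $A=1$ and $T=L=\bar B=0$, and fix a small $\eta>0$. Let $K$ be the convex hull of the support of $w$, enlarged by $\eta$ at both ends. For large $n$, $B<1$ near $K$, so $q$ is continuous and strictly increasing there.

Write $X_i=e^{q(E_i)}$ with independent standard exponential $E_i$. There are $E_i'$, equal to $E_i$ for $i\notin\mathcal J$, such that $Z_i>e^{q(s)}$ is equivalent to $E_i'>s$ for $s\in K$. Put
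$$\Delta(s)=\frac1n\sum_i\big(e^s\mathbf 1\{E_i'>s\}-1\big).$$
With $E_i$ in place of $E_i'$, this is a martingale in $s$ with variance at most $e^s/n$. Doob's inequality and $\mathbb E|\mathcal J|\le n\epsilon$ give
$$\sup_{s\le t}|\Delta(s)|=O_{\mathbb P}(\delta(t)).\tag{5.1}$$
In particular, $\sup_K|\Delta|=O_{\mathbb P}(e^L\delta(T))=o_{\mathbb P}(1)$.

Let $\bar F_n$ be the empirical survival function of the $Z_i$. Then $\tilde\theta_w=\int W(-\log\bar F_n(e^y))\,dy$. On the event $\sup_K|\log(1+\Delta)|<\eta$, monotonicity of $\bar F_n$ shows that only $y\in q(K)$ contributes. Substituting $y=q(s)$ gives
$$\frac{\tilde\theta_w}\theta=\int_KW\big(s-\log(1+\Delta(s))\big)\{1+b(s)\}\frac{ds}s.\tag{5.2}$$
The integrals over $K$ of $|w(s)|$, $|W'(s)|/s$ and $\sup_{|s'-s|\le\eta}|W''(s')|/s$ are $O(A)$. Also, $|b|\le\bar B$ on the support of $W'$. Taylor's formula therefore yields
$$\frac{\tilde\theta_w}\theta-1=\int wb+\frac1n\sum_i\psi_w(E_i')+O_{\mathbb P}\Big(A\bar Be^L\delta(T)+Ae^{2L}\delta(T)^2\Big).\tag{5.3}$$
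By assumption the remainder is $o_{\mathbb P}(\delta(T))$.

We claim that
$$\|\psi_w\|\gtrsim e^{T/2},\qquad\operatorname{osc}\psi_w\gtrsim e^T.\tag{5.4}$$
In case (a), $\psi_w$ is a fixed non-constant function. In case (b), take $S(x)=\{(x-1)\log(x/T)-1\}\mathbf 1\{x>T\}$. For $s\ge T$ we have $P(S\mathbf 1_{(s,\infty)})=se^{-s}\log(s/T)$. Hence $PS=0$ and
$$\langle\psi_w,S\rangle=-\int W'(s)\log(s/T)\,ds=1.$$
Since $|S(T+y)|\le(1+y)^2$, we have $\|S\|\lesssim e^{-T/2}$ and $\|S\|_1\lesssim e^{-T}$. This proves (5.4). In particular, $N(\psi_w)\gtrsim\delta(T)$.

Next, $P\psi_w=0$ and
$$\|\psi_w\|_\infty\lesssim Ae^{T+L}=o(\sqrt n\|\psi_w\|).\tag{5.5}$$
By Lindeberg's theorem, $\zeta_n=\sum_i\psi_w(E_i)/(\sqrt n\|\psi_w\|)$ is asymptotically standard normal. Under (R), (2.1) follows with $\Gamma_n=n^{-1}\sum_{i\in\mathcal J}\{\psi_w(E_i')-\psi_w(E_i)\}$.

Under (H), the sum $n^{-1}\sum_{i\in\mathcal J}\psi_w(E_i)$ is centred with variance $\epsilon\|\psi_w\|^2/n$, and is negligible. Write
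$$\frac1n\sum_{i\in\mathcal J}\psi_w(E_i')=\frac{|\mathcal J|}n\chi_n,\qquad\chi_n\in[\inf\psi_w,\sup\psi_w].$$
Replacing $|\mathcal J|/n$ by $\epsilon$ causes an error $O_{\mathbb P}(\sqrt{\epsilon/n}\operatorname{osc}\psi_w)$. The square of this order is $(\epsilon\operatorname{osc}\psi_w)(\operatorname{osc}\psi_w/n)=o(N(\psi_w)^2)$, by (5.5). Thus $\tilde\theta_w/\theta-1-\mu$ has the expansion (2.1) with $\Gamma_n=\epsilon\chi_n-\mu$. It is $o_{\mathbb P}(1)$, and $|\mu|\le N(\psi_w)\lesssim Ae^L\delta(T)\to0$. Division by $1+\mu$ therefore preserves the expansion.

Finally, fix $\nu>0$. By (2.1), each one-sided probability of an error beyond $\int|w|B+(1+2\nu)N(\psi_w)$ is at most $1-\Phi((1+\nu)z)+o(1)$. This is eventually below $\gamma$, which proves (2.2). $\square$

The next lemma gives the lower bounds in Theorems 2.2 and 2.3.

**Lemma 5.1.** *Fix $\lambda\in(0,1)$ and $G\in L^2$. For each $n$, let $F_\pm\in\mathcal F_B$ have $P$-densities $f_\pm$ and parameters $\theta_\pm=1/(1\mp r)$, where $r=r_n\in(0,1)$. Suppose there are $T=T_n\ge0$, with $\delta=\delta(T)\to0$, and centred functions $S=S_n$ such that:*

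*(i) $S$ and $f_\pm-1$ vanish on $(0,T]$, and $|S(T+y)|\le\delta G(y)$ for $y>0$;*

*(ii) $\|\sqrt{f_\pm}-1\mp S/2\|=o(\delta e^{-T/2})$;*

*(iii) $\|\Pi_{\lambda\kappa}S\|\le\lambda\sigma$.*

*Then $R_n\ge r$ for all large $n$.*

*Proof.* If $R_n(\hat\theta)<r$, the test choosing $F_+$ when $\hat\theta\ge1$ has both error probabilities at most $\gamma$ under every contamination. We show that such tests cannot exist along a subsequence.

Put $U=\Pi_{\lambda\kappa}S$ and $V=S-U$. Both are centred and bounded in modulus by $|S|$. Moreover, $\|U\|\le\lambda\sigma$ and $\|V\|_1\le2\lambda\kappa$. Passing to further subsequences, we distinguish two cases.

*Case 1: $\kappa e^{T/2}/\sigma\to\infty$.* Then $\|U\|_1\le\sigma e^{-T/2}=o(\kappa)$ and $\delta e^{-T}\sim\kappa$. The identity $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$, together with (i) and (ii), gives
$$\|f_\pm-1\|_1\le(2\lambda+o(1))\kappa.$$
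Under (H), the function $(1-\epsilon)\max(f_+,f_-)$ then has integral at most one. Any density above it is a contamination of both laws.

Under (R), a maximal coupling turns either sample into a sample from $P$, changing each observation with probability at most $(\lambda+o(1))\epsilon$. Since $n\epsilon\gg z^2/(\sigma e^{T/2})\to\infty$, this respects the budget with probability tending to one. If it does not, the adversary changes nothing. In both models, the two error probabilities sum to at least $1-o(1)$.

*Case 2: $\kappa e^{T/2}/\sigma$ is bounded.* Now $\delta e^{-T/2}=O(n^{-1/2})$. Clip $U$ and $V$ at $\pm\sqrt\delta$ and recentre them on $(T,\infty)$, keeping their names. This increases neither $\|U\|$ nor $\|V\|_1$. By (i), it changes them by $o(n^{-1/2})$ in $L^2$. Both now tend to zero uniformly, so (ii) gives
$$\big\|\sqrt{f_\pm}-\sqrt{1\pm(U+V)}\big\|=o(n^{-1/2}).$$
The corresponding $n$-fold products are at total variation distance $o(1)$. A contamination is a Markov kernel applied to the sample, so we may take the clean densities to be $1\pm(U+V)$.

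Under (H), put $k=\epsilon-(1-\epsilon)\|V\|_1\ge0$. If $\epsilon>0$, draw the outliers from the density $\{(1-\epsilon)(|V|\mp V)+k\}/\epsilon$. If $\epsilon=0$, then $V=0$. The observed densities are
$$(1-\epsilon)(1+|V|\pm U)+k.$$
Under (R), we can produce samples from $1\pm U$ up to total variation $o(1)$. If $n\epsilon\to\infty$, use a maximal coupling as before. If $n\epsilon$ is bounded, no change is needed, because $n\|V\|^2\le n\|V\|_\infty\|V\|_1\to0$.

In every case it remains to test $p+U'$ against $p-U'$, where $p\to1$ and $U'\to0$ uniformly and $\sqrt n\|U'\|\le\lambda z$. Pass to a subsequence with $\sqrt n\|U'\|\to s$. By Taylor's formula and Lindeberg's theorem, the log-likelihood ratio converges to $\mathcal N(\pm2s^2,4s^2)$ under the two hypotheses. By the Neyman–Pearson lemma, the least sum of error probabilities tends to $2\Phi(-s)\ge2\Phi(-\lambda z)>2\gamma$. $\square$

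We apply the lemma to the following laws. Let $r\to0$, and let $g$ satisfy $|g-r|\le B$ and $\sup|g|=O(r)$. For $\xi$ with $t\xi'(t)=g(t)$, define $F_\pm$ by
$$q_\pm(t)=\log t\pm\theta_\pm\xi(t),\qquad\theta_\pm=1/(1\mp r).\tag{5.6}$$
Then $tq_\pm'=\theta_\pm\{1\pm(g-r)\}$, so $F_\pm\in\mathcal F_B$ for large $n$. At $x=e^{q_\pm(t)}$, a change of variables gives
$$\log f_\pm(x)=t\big(e^{\pm\theta_\pm\xi(t)}-1\big)\mp\theta_\pm\xi(t)-\log\{1\pm\theta_\pm g(t)\}.\tag{5.7}$$
The linear part of (5.7) is $\pm\{(t-1)\xi(t)-g(t)\}$.

**Proof of Theorem 2.2.** *The root.* Let $\Psi$ consist of the centred $\psi\in L^2$ that are constant on $(0,\tau]$ and satisfy $\langle\psi,h_c\rangle=1$ for all $c$.

We have $\|\Pi_\kappa(rh_c)\|\ge r\|h_c\|_1-2\kappa$ and $\|h_c\|_1\gtrsim1+|c|$. Thus the minimum in (2.3) is attained and tends to infinity with $r$. It is the distance from $rh_0$ to $\mathcal V_\kappa+\mathbb R(h_1-h_0)$, so it is continuous in $r$ and vanishes at zero. Hence a root $\rho$ exists.

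Let $c$ be a minimizer at $\rho$, and put $\psi=\Pi_\kappa(\rho h_c)$ and $V=\rho h_c-\psi$. The function $c'\mapsto\|\rho h_{c'}-V\|$ is minimal at $c$, so $\psi\perp h_1-h_0$. By Lemma 1.1, $\rho\psi/N(\psi)\in\Psi$, and $N(\phi)\ge\rho$ for all $\phi\in\Psi$. Therefore
$$\rho=\min_{\phi\in\Psi}N(\phi),\tag{5.8}$$
which proves uniqueness.

*Upper bound.* Let $\mathcal D$ be the space of smooth functions whose derivative has compact support in $(\tau,\infty)$. Every function in $L^2$ that is constant on $(0,\tau]$ is an $L^2$-limit of members of $\mathcal D$ with no larger oscillation: truncate it, make it constant near both ends, and mollify. The functions $1,h_0,h_1$ are linearly independent, so $\mathcal D$ contains three functions biorthogonal to them. Adding vanishing multiples of these restores the constraints defining $\Psi$. Thus $\rho=\inf_{\Psi\cap\mathcal D}N$.

The function
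$$x\mapsto\inf_{\psi\in\Psi\cap\mathcal D}\{(1-x)\|\psi\|+x\operatorname{osc}\psi\}$$
is concave and upper semicontinuous on $[0,1]$, hence continuous. It is positive, since $\operatorname{osc}\psi\ge\|\psi\|\ge I_\tau^{-1/2}$ on $\Psi$. Its value at zero is $I_\tau^{-1/2}$, by (2.3) with $\kappa=0$. It follows that $\rho\asymp\sigma+\kappa$. By compactness, for each $k$ there is also a finite set $\Psi_k\subset\Psi\cap\mathcal D$ with $\min_{\Psi_k}N\le(1+1/k)\rho$ for all $(\sigma,\kappa)$.

For $\psi\in\Psi\cap\mathcal D$, integration by parts gives $\int\psi'(s)s(\log s+c)e^{-s}ds=1$ for all $c$. Consequently,
$$w(t)=\frac1t\int_t^\infty se^{-s}\psi'(s)\,ds$$
is a weight supported in $(\tau,\infty)$, and $\psi_w=\psi$. Theorem 2.1 holds uniformly over each $\Psi_k$, and hence over $\Psi_{k_n}$ if $k_n\to\infty$ slowly enough. Choose the minimizer of $N$ in $\Psi_{k_n}$. Then (2.2) gives $R_n(\hat\theta_{w_n})\le(1+o(1))\rho$.

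If $\kappa=o(\sigma)$, then $N(\psi_{w_n})\sim\sigma I_\tau^{-1/2}$. This forces $\|\psi_{w_n}\|\to I_\tau^{-1/2}$ and $\kappa\operatorname{osc}\psi_{w_n}=o(\sigma)$. The normal limit follows from (2.1) and the delta method. For $\tau=0$, integration by parts gives $\|h_c\|=\|1+c+\log\|$, so $I_0=\operatorname{Var}(\log E_1)=\pi^2/6$.

*Lower bound.* The minimizer $c=c_n$ is bounded, because $\rho\|h_c\|_1\le\sigma+2\kappa$. Fix $\lambda\in(0,1)$ and take $r=\lambda\rho$, $S=rh_c$ and $T=0$. Conditions (i) and (iii) of Lemma 5.1 hold. Define
$$\xi_0(t)=r(\log t+c)\quad(t>\tau),\qquad\xi_0(t)=rm_c(e^t-1)/t\quad(t\le\tau),$$
and $g_0=t\xi_0'$. Then $\xi_0$ is continuous, $\sup|g_0|=O(r)$, and $(t-1)\xi_0-g_0=S$.

Use (5.6) with $g=[g_0]_{r-B}^{r+B}$ and with $\xi=\xi_0$ on $(\tau,\infty)$. Since $B>0$ on $(0,\tau)$, the functions $g$ and $g_0$ differ only on an interval shrinking to $\tau$. Hence $\sup|\xi-\xi_0|=o(r)$, and $|\xi(t)|\le Cr(1+|\log t|)$.

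For $x\in[r^3,r^{-1/4}]$, the corresponding $t$ in (5.7) satisfies $t/x\to1$ and $t-x\to0$ uniformly. On this interval,
$$|\log f_\pm(x)|\le Cr(1+x)(1+|\log x|)=o(1).$$
For each fixed $x\ne\tau$, (5.7) gives $\log f_\pm(x)=\pm S(x)+o(r)$. The complement of the interval has mass $o(r^2)$ under $P$, $F_\pm$ and $S^2dP$. Dominated convergence now gives condition (ii). Thus $R_n\ge\lambda\rho$ eventually, for every $\lambda<1$. $\square$

**Proof of Theorem 2.3.** *The root and the optimal weight.* For bounded $g$, the function $\int_0^tg-g(t)$ is centred and has norm $\|g\|$. This follows by integration by parts; compare Efron and Johnstone (1990). By Lemma 1.1, $\|\Pi_\kappa S_r\|$ is therefore continuous in $r$ and at most $r$. For fixed $r>0$ it is at least $\|S_r\|_1-2\kappa$, which eventually exceeds $\sigma$. Hence (2.4) has a smallest root $r$, and $r\to0$.

The envelope is continuous and strictly decreasing for large arguments. Define $T$ by $B(T)=r$, so that $T\to\infty$. Write $a=a_r$, $S=S_r$, $\psi=\Pi_\kappa S$ and $d=a(T+1)$. On $[T,\infty)$ the function $a$ is increasing and concave, with $a(T)=0$. Thus, for $y>0$,
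$$d\min(y,1)\le a(T+y)\le d\max(y,1),\qquad|S(T+y)|\le d(1+y)^2.\tag{5.9}$$

On $(T,\infty)$ the derivative $S'=a-a'$ is increasing, so it changes sign once, from negative to positive. Almost everywhere, $\psi'$ equals $S'$ or zero. Since $\psi$ and $S$ are centred and vanish near zero,
$$w^*(t)=\int_t^\infty e^{-s}\psi'(s)\,ds=-\int_0^te^{-s}\psi'(s)\,ds,$$
and the same two formulas with $S$ in place of $\psi$ give $a(t)e^{-t}$. Use the second formula before the sign change and the first after it. This shows that $0\le w^*(t)\le a(t)e^{-t}$. Also, $w^*(t)=\int_t^\infty\{\psi(s)-\psi(t)\}e^{-s}ds\le e^{-t}\operatorname{osc}\psi$. With $M=\min(d,\operatorname{osc}\psi)$, we obtain
$$0\le w^*(T+y)\le Me^{-T}(1+y)e^{-y}.\tag{5.10}$$

By Fubini's theorem,
$$\langle\psi,S_{r'}\rangle=\int w^*a_{r'}\qquad\text{for every }r'>0.\tag{5.11}$$
For $r'>r$, this exceeds $\langle\psi,S\rangle=N(\psi)$. By Lemma 1.1, $r'$ cannot be a root. So $r=\rho_n$ is unique.

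From (5.9)–(5.11),
$$\sigma^2+\kappa\operatorname{osc}\psi=\int w^*a\le5Mde^{-T}.\tag{5.12}$$
Hence $\sigma^2e^T\le5d^2$ and $\kappa e^T\le5d$. Conversely, Lemma 1.1 with $\phi=\mathbf 1_{(T+1,\infty)}$ gives
$$\tfrac12de^{-T-1}\le e^{-T-1}\int_T^{T+1}a=\langle\phi,S\rangle\le e^{-T}\delta(T).$$
Thus $d\asymp\delta(T)$.

In particular, either $\sigma^2\gtrsim d^2e^{-T}$ or $\kappa\gtrsim de^{-T}$. In both cases the identity in (5.12) gives $\int w^*a\gtrsim Mde^{-T}$. By (5.9) and (5.10), at least half of this integral comes from $[T,T+y_0]$, for an absolute constant $y_0$. So $\int w^*\gtrsim Me^{-T}$.

Put $\bar w=w^*/\int w^*$, and write $\phi_w(x)=\int_0^xw(s)e^sds-w(x)e^x$. Differentiation shows that $\phi_{w^*}=\psi$. We have proved, with absolute constants, that
$$\bar w(T+y)\le C(1+y)e^{-y},\qquad N(\phi_{\bar w})=\int\bar wa\le Cd.\tag{5.13}$$

*Upper bound.* Write $L=L_n$. The weight $w_n$ is non-negative and supported in $[T,T+L]$, and $\|w_n''\|_\infty\le L^3\|\varphi''\|_\infty$. Since $\delta(T)\lesssim d\le r$, condition (b) of Theorem 2.1 holds.

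By (5.13), the restriction changes $\int\bar w$ by $o(1)$ and $\int\bar wa$ by $o(d)$. The convolution moves mass to the right, where $a$ is larger. Therefore $\int w_na\ge\int\bar wa-o(d)$.

Restricting $\bar w$ to $(0,t]$ replaces $\phi_{\bar w}$ on $(t,\infty)$ by its conditional mean there. This does not increase $N$. Translating a function $w$ by $y\in[0,1/L]$ replaces $\phi_w$ by $e^y\phi_w(\cdot-y)$, which multiplies $N$ by at most $e^{1/L}$. By convexity of $N$,
$$N(\phi_{w_n})\le(1+o(1))N(\phi_{\bar w}).$$
Moreover,
$$\psi_{w_n}-\phi_{w_n}=-\int\frac{w_n(s)}s\big(e^s\mathbf 1_{(s,\infty)}-1\big)ds,$$
so $N(\psi_{w_n}-\phi_{w_n})\le\delta(T+L)/T=o(d)$. Since $B=r-a$ on the support of $w_n$, (2.2) and (5.13) give
$$R_n(\hat\theta_{w_n})\le r-\int\bar wa+N(\phi_{\bar w})+o(d)=r+o(d).$$

*Lower bound.* Fix $\lambda\in(0,1)$. Repeat the first part of the proof with $(\lambda\sigma,\lambda\kappa)$ in place of $(\sigma,\kappa)$. Denote the resulting objects by $r_\circ,T_\circ,d_\circ,a_\circ,S_\circ,\bar w_\circ$.

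Use (5.6) with $r_\circ$ in place of $r$, with $g=a_\circ$, and with $\xi(t)=\int_0^ta_\circ(s)\,ds/s$. This is allowed because $|a_\circ-r_\circ|=\min(r_\circ,B)$. Conditions (i) and (iii) of Lemma 5.1 hold for $(T_\circ,S_\circ)$, by (5.9) and $d_\circ\asymp\delta(T_\circ)$.

To check (ii), put $Y=d_\circ^{-1/4}$. For $t=T_\circ+y$ with $0<y\le2Y$, (5.9) gives
$$t\xi(t)\le d_\circ(1+y)^3=O(d_\circ^{1/4}).$$
Consequently, for $x=T_\circ+y$ with $0<y\le Y$, the corresponding $t$ in (5.7) satisfies $t-x\to0$ uniformly, and
$$|\log f_\pm(x)|\le Cd_\circ(1+y)^3=o(1).$$

Now fix $y>0$. By concavity and (5.9), the functions $a_\circ(T_\circ+\cdot)/d_\circ$ are uniformly Lipschitz near $y$. Since $T_\circ\to\infty$,
$$g(t)=a_\circ(x)+o(d_\circ),\qquad t\xi(t)=\int_0^xa_\circ+o(d_\circ),\qquad\xi(t)=o(d_\circ).$$
Thus $\log f_\pm(x)=\pm S_\circ(x)+o(d_\circ)$. The half-line $(T_\circ+Y,\infty)$ has mass $o(d_\circ^2e^{-T_\circ})$ under $P$, $F_\pm$ and $S_\circ^2dP$. Dominated convergence in $y$ proves (ii). Hence $R_n\ge r_\circ$ eventually.

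It remains to compare $r_\circ$ with $r$. We may assume $r_\circ<r$. Then $T_\circ>T$, so $d_\circ\le d$ by convexity, and $a-a_\circ=r-r_\circ$ on the support of $\bar w_\circ$. Lemma 1.1 and (5.11) give
$$\int\bar w_\circ a=\langle\phi_{\bar w_\circ},S\rangle\le N(\phi_{\bar w_\circ}),$$
while (5.13) gives $\int\bar w_\circ a_\circ=\lambda N(\phi_{\bar w_\circ})\le Cd_\circ$. Subtracting,
$$r-r_\circ\le C(\lambda^{-1}-1)d,$$
with $C$ absolute. Letting $\lambda\uparrow1$ proves $R_n\ge r-o(d)$. $\square$

**Proof of Theorem 3.1.** Keep the notation $T,d,a,S$. Since $B$ is convex and regularly varying, the monotone density theorem (Bingham et al., 1987, §1.7) gives $-B'(t)\sim\beta B(t)/t$ for the right derivative. Hence $d\sim\beta B(T)/T$ and $a(T+y)/d\to y$. By (5.9), $S_n^*=S(T+\cdot)/d$ converges to $S^*$ in $L^2$.

The relation $d\asymp\delta(T)\to0$ implies $e^{T-\Lambda}\lesssim d\lesssim e^{(T-\Lambda)/2}$. As $\log d=o(T)$, we get $T\sim\Lambda$. Consequently $d\sim s_n$ and $R_n\sim B(\Lambda)$.

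Put
$$x_n=\frac{\sigma^2e^T}{2s_n^2},\qquad k_n=\frac{\kappa e^T}d=2x_n\omega_n(1+o(1)).$$
Both sequences are bounded. By the lack of memory of $P$, equation (2.4) reads $\|\Pi_{k_n}S_n^*\|=\sigma e^{T/2}/d>0$. The distance to a set is 1-Lipschitz, so
$$\sqrt{2x_n}=J(k_n)+o(1),\qquad k_n<P(S_n^*)_+=2e^{-2}+o(1).$$

Along a subsequence with $\omega_n\to\omega<\infty$, both $x_n$ and $\mathrm{AEFF}(\omega_n)$ therefore tend to $\mathrm{AEFF}(\omega)$. Along a subsequence with $\omega_n\to\infty$, we have $x_n\to0$, hence $k_n\to2e^{-2}$ and $x_n\sim e^{-2}/\omega_n$. Thus $x_n\sim\mathrm{AEFF}(\omega_n)$ in all cases. Remark 2.2(i) completes the proof. $\square$

**Proof of Theorem 3.2.** (i) Apply Theorem 2.1(b) with $T=\Lambda-\sqrt\Lambda$ and $L=1$. We have $\int wB\sim B(\Lambda)$ and
$$N(\psi_w)\lesssim\delta(T)\lesssim e^{-\sqrt\Lambda/2}=o(B(\Lambda)).$$

(ii) We intersect confidence intervals, a device in the tradition of Lepski (1990) that Jain et al. (2022) use for unknown contamination levels. Fix an integer $k_0\ge3$ with $B(k_0-2)\le1/4$. Let $\tilde\theta_k$ be the statistic $\tilde\theta_w$ for $w=\varphi(\cdot-k)$, and put
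$$\mathcal I_k=\{x>0:|\tilde\theta_k/x-1|\le(1+1/k)B(k)\}.$$
Take the largest integer $k\in[k_0,\log n]$ for which $\mathcal I_{k_0}\cap\dots\cap\mathcal I_k$ is non-empty, and let $\check\theta$ be the least point of that intersection. If there is no such $k$, put $\check\theta=1$.

Let $k^*=\lfloor\Lambda-\sqrt\Lambda\rfloor$. By (5.1) and (5.2), simultaneously for $k_0\le k\le k^*$,
$$|\tilde\theta_k/\theta-1|\le B(k)+O_{\mathbb P}(e^{-\sqrt\Lambda/2}).$$
The last term is $o_{\mathbb P}(B(k^*)/k^*)$. With probability tending to one, uniformly in $F$ and the contamination, all these intervals therefore contain $\theta$. On that event both $\theta$ and $\check\theta$ belong to $\mathcal I_{k^*}$. Hence $|\check\theta/\theta-1|\le(2+o(1))B(\Lambda)$.

(iii) Put $\epsilon'=\epsilon/2$, $T=\log(1/\epsilon')$ and $r=B(T)$. Then $r\sim R_n$, $\epsilon'=o(r)$ and $B(\log n)=o(r)$. We define $F_\pm$ through their cumulative hazards $H_\pm$. Note that $tq'(t)=H(x)/\{xH'(x)\}$ at $t=H(x)$.

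Let $H_-(x)=x$ for $x\le T$, and $H_-(x)=T(x/T)^{1+r}$ for $x>T$. Then $F_-\in\mathcal F_B$, with $\theta_-=1/(1+r)$.

Next, start from $H_+(x)=-\log\{(1-\epsilon')e^{-x}+\epsilon'\}$. This function is concave and at most $x$. The ratio $xH_+'/H_+$ is at most one, is at least $1-O(\epsilon')$ on $(0,2]$, and tends to $1/(1+e^{-2})$ at $x=T-2$. For large $n$, it therefore first reaches $1-r$ at some $x_1\in(2,T-2)$. For $x>x_1$, redefine
$$H_+(x)=H_+(x_1)(x/x_1)^{1-r}.$$
Then $\theta_+=1/(1-r)$, with $b\in[-r,0]$ up to $H_+(x_1)\le T$ and $b=0$ afterwards. So $F_+\in\mathcal F_B$.

Let $p_\pm$ be the Lebesgue densities. On $(0,x_1]$ we have $p_+(x)=(1-\epsilon')e^{-x}$. Beyond $x_1$,
$$(\log p_+)'=-r/x-H_+'\ge-1+r/2.$$
Hence $p_+(x)\ge(1-\epsilon')e^{-x}$ everywhere, and $p_+(x)\ge(1-\epsilon')e^re^{-x}$ for $x>T$. On the other hand, $p_-(x)=e^{-x}$ up to $T$. Beyond $T$ we have $(\log p_-)'\le-1$, so $p_-(x)\le(1+r)e^{-x}$. It follows that
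$$p_+\ge(1-\epsilon')p_-.$$

A clean sample from $F_+$ is thus a contaminated sample from $F_-$. This holds exactly under (H), and up to total variation $o(1)$ under (R), since $n\epsilon\to\infty$.

Let $e_0$ and $e_1$ exceed the risks of $\hat\theta$ at levels $0$ and $\epsilon$, respectively, with $e_0=o(r)$. Under $F_+$, with probability at least $1-2\gamma-o(1)>0$,
$$\frac{1-e_0}{1-r}\le\hat\theta\le\frac{1+e_1}{1+r}.$$
Therefore $1+e_1\ge(1-e_0)(1+2r)$, which gives $e_1\ge(2-o(1))r$. $\square$
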